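\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Hhat{\widehat{H}}
\def\Jc{J^{\rm c}}
\def\Js{J^{\rm s}}
\def\Jp{J^{\rm p}}
\def\Ju{J^{\rm u}}

\begin{document}

\title{Sealed Ballots or a Roll Call: \\ An Exact Condition for the Futility of Social Learning in Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a team gains nothing from voting in public. The agents have conditionally iid signals with a continuous, strictly increasing likelihood ratio, they vote by threshold tests, and an $L$-out-of-$N$ rule makes the decision. Rhim and Goyal concluded that earlier votes should be ignored, but their theorem assumes that a common threshold is optimal under secrecy and that publicity leaves the first agent's threshold unchanged. We prove, with neither assumption, that secret ballots are optimal for all $N$ and $L$ if and only if the hazard ratio and the reversed hazard ratio of the signals are nondecreasing. This settles the Gaussian, logistic, and exponential cases for every team size. If the condition fails, then for every prior and every large team there is a quota under which public voting is strictly better, and for some signals it improves the error exponent of majority rule. If agents may also vote against their signals, futility fails for every signal model.
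\end{abstract}

\section{Introduction}

Picture a committee that must answer a yes-or-no question. Each of its $N$ members holds a noisy private signal, all of them want the right answer, and the answer will be yes if at least $L$ members vote for it. The chair can collect sealed ballots or call the roll. A roll call cannot hurt, since the members are free to disregard what they hear. We ask when it can help.

Agents who watch one another and care about their own choices may herd~\cite{Banerjee,BHW}. Voters with a shared goal are in a different position, because an earlier vote changes both what a later agent believes and how many more votes each side needs. Rhim and Goyal~\cite{RG} observed that these two changes can cancel, and they concluded that social learning is futile for conditionally independent and identically distributed (iid) signals. Their main result, Corollary~3 of~\cite{RG}, rests on two hypotheses:
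\begin{itemize}
\item[(A1)] with secret ballots, it is optimal for all agents to use one threshold;
\item[(A2)] the first agent's optimal threshold is the same with public and with secret ballots.
\end{itemize}
They checked (A1) numerically for $N\le7$ and (A2) for $N\le9$, and they left (A2) open for general $N$. The journal version~\cite{RG2} retains both hypotheses.

Other work treats neighboring questions. Dekel and Piccione~\cite{DP} showed that informative symmetric equilibria of simultaneous voting remain equilibria of sequential voting, and that under unanimity the timing is essentially irrelevant. An equilibrium excludes improvements by one agent, whereas a team can change many rules together. Identical rules are asymptotically optimal when the fusion rule is also optimized~\cite{Tsitsiklis}, and they are exactly optimal for two Gaussian sensors~\cite{IT}. Public voting can help agents of unequal ability~\cite{RG2,AC}. The condition that we use is also known. A monotone hazard ratio appears in the jury model of Duggan and Martinelli~\cite{DM}, and Herrera and H\"orner~\cite{HH} used both monotonicity properties to characterize the absence of information cascades. Recently, related conditions were used to compare symmetric equilibria in juries of different sizes~\cite{DOS}.

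The present work goes beyond~\cite{RG,RG2} in three ways. First, hypothesis (A2) can be deleted, and (A1) is needed only for two agents. If (A1) holds for $N=2$ and all priors, which is equivalent to the hazard condition, then one fixed threshold is globally optimal among all history-dependent thresholds, for every $N$, $L$, and prior.

Second, the condition is necessary. This is so even if secret voters may use different thresholds and only one prior is considered. Futility therefore does not follow from identically distributed signals. It can fail for three agents under majority rule, and for many agents it can fail by an exponential factor.

Third, the restriction to threshold tests, which costs nothing with secret ballots, matters with public ones. For every signal model and prior, some team does strictly better in public than in secret once arbitrary rules are allowed.

The model is set out in Section~\ref{sec:model}. Section~\ref{sec:two} derives the hazard condition from two agents, and Section~\ref{sec:N} proves that it suffices for any number. Section~\ref{sec:many} proves necessity, Section~\ref{sec:contra} treats arbitrary rules, and Section~\ref{sec:end} closes with open questions.

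\section{The Formal Model}\label{sec:model}

The state $H\in\{0,1\}$ has prior probabilities $p_0,p_1>0$, and $\P_h$ denotes probability given $H=h$. Under $\P_h$ the signals $Y_1,\dots,Y_N$ are iid with density $f_h$. In~\cite{RG} the likelihood ratio is assumed increasing. We assume throughout that $f_0$ and $f_1$ are positive on a common open interval, vanish outside it, and have a continuous, strictly increasing ratio $f_1/f_0$. We call such a pair a \emph{signal model}.

The log-likelihood ratio $X=\log(f_1(Y)/f_0(Y))$ ranges over an interval $I=(t_-,t_+)$ that contains $0$ and may be unbounded. Its law $\mu$ under $\P_0$ has no atoms and charges every open subinterval of $I$. Its law under $\P_1$ is $e^x\mu(dx)$. An agent with \emph{threshold} $t\in[-\infty,\infty]$ votes 1 when $X>t$. In particular, threshold $t_-$ always votes 1 and threshold $t_+$ always votes 0.

The team decides $\Hhat=1$ when at least $L$ agents vote 1. We put $i=L$ and $j=N-L+1$, so that $i$ ones decide for 1 and $j$ zeros decide for 0. With positive costs $c_{10}$ for a false alarm and $c_{01}$ for a miss, the Bayes risk is $c_{01}p_1(1-J)$, where
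\[
J=\P_1\{\Hhat=1\}-e^{\theta}\,\P_0\{\Hhat=1\},\qquad \theta=\log\frac{c_{10}p_0}{c_{01}p_1}.
\]
\emph{Problem $(i,j,\theta)$} is to maximize the \emph{gain} $J$. We compare three scenarios:
\begin{itemize}
\item[1)] Ballots are secret and all agents use a common threshold. The best gain is $\Jc$.
\item[2)] Ballots are secret and each agent has her own threshold. The best gain is $\Js$.
\item[3)] Ballots are public, agents vote in order, and each threshold may depend on all earlier votes. The best gain is $\Jp$.
\end{itemize}
These maxima are attained by compactness, and $\Jc\le\Js\le\Jp$. Thresholds lose nothing under secrecy. Indeed, with the other rules fixed, an agent should vote 1 when $\pi_1f_1>e^\theta\pi_0f_0$, where $\pi_h\ge0$ is the $\P_h$-probability that her vote is decisive. In the public scenario, thresholds are part of the model of~\cite{RG}, and we keep them until Section~\ref{sec:contra}.

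Let $a(t)=\P_0\{X>t\}$, $b(t)=\P_1\{X>t\}$, $\bar a=1-a$, and $\bar b=1-b$. For $t\in I$ define
\[
u=\log(b/a),\qquad v=\log(\bar b/\bar a),\qquad U(t)=t-u(t),\qquad V(t)=t-v(t).
\]
Since $e^{u(t)}=\E_0[e^X\mid X>t]$ and $e^{v(t)}=\E_0[e^X\mid X\le t]$, the functions $u$ and $v$ are continuous and strictly increasing, with $t_-<v(t)<\min\{t,0\}$ and $\max\{t,0\}<u(t)<t_+$. Consequently,
\begin{equation}\label{eq:UV}
U<0<V,\qquad U(t)<t<V(t),\qquad V\to0\text{ at a finite }t_-,\qquad U\to0\text{ at a finite }t_+.
\end{equation}
At the signal value corresponding to $t$, the hazard ratio is $(f_1/b)/(f_0/a)=e^U$ and the reversed hazard ratio is $(f_1/\bar b)/(f_0/\bar a)=e^V$. The \emph{hazard condition} is that $U$ and $V$ are both nondecreasing on $I$.

The condition has a geometric form. Define $\varphi$ and $\psi$ on $(-\infty,0)$ by $\varphi(\log a)=\log b$ and $\psi(\log\bar b)=\log\bar a$. Because $db/da=e^t$, they are continuously differentiable, with
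\begin{equation}\label{eq:slopes}
\varphi'(\log a(t))=e^{U(t)},\qquad \psi'(\log\bar b(t))=e^{-V(t)}.
\end{equation}
The hazard condition thus says that $\varphi$ and $\psi$ are concave.

Exchanging the labels 0 and 1 of both states and votes leaves the risk unchanged. It replaces $t$ by $-t$, $(U,V)$ by $(-V,-U)$, and $(i,j,\theta)$ by $(j,i,-\theta)$, and it exchanges $\varphi$ with $\psi$. Arguments ``by symmetry'' refer to this exchange.

To cover bounded likelihood ratios, set $(u,v)=(0,t)$ for $t\le t_-$ and $(u,v)=(t,0)$ for $t\ge t_+$. On all of $\R$, the functions $u,v$ are then continuous and nondecreasing, $U\le0\le V$, $b=e^ua$, and $\bar b=e^v\bar a$. Under the hazard condition, $U$ and $V$ are nondecreasing on $\R$. For $i,j\ge1$, the function
\[
\Theta_{i,j}(t)=t+(i-1)u(t)+(j-1)v(t)
\]
is a continuous increasing bijection of $\R$. Let $F_{i,j}(p)$ be the probability of at least $i$ successes in $i+j-1$ independent trials with success probability $p$. The common threshold $t$ has gain
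\[
g_{i,j}(t;\theta)=F_{i,j}(b(t))-e^\theta F_{i,j}(a(t)).
\]
With $\pi(p)=\binom{N-1}{i-1}p^{i-1}(1-p)^{j-1}$, $F_{0,j}=1$, and $F_{i,0}=0$, we have
\begin{equation}\label{eq:binom}
F_{i,j}'=N\pi,\qquad F_{i-1,j}-F_{i,j-1}=\pi,\qquad \pi(b)=e^{(i-1)u+(j-1)v}\,\pi(a).
\end{equation}
The following unimodality property is known~\cite{SSW,ZVW}; we include its short proof.

\begin{lemma}\label{lem:common}
Let $\lambda$ solve $\Theta_{i,j}(\lambda)=\theta$. Then $g_{i,j}(\cdot\,;\theta)$ is nondecreasing to the left of $\lambda$ and nonincreasing to the right, in both cases strictly within $I$.
\end{lemma}
\begin{IEEEproof}
For $s<t$, \eqref{eq:binom} gives
$g_{i,j}(t;\theta)-g_{i,j}(s;\theta)=N\int_s^t\pi(a(x))\,(e^\theta-e^{\Theta_{i,j}(x)})\,\mu(dx)$.
\end{IEEEproof}

\section{Two Agents}\label{sec:two}

With two agents, the second vote matters after only one value of the first, so $\Jp=\Js$~\cite[Theorem~1]{RG}. What remains is to decide whether the two thresholds should agree.

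\begin{theorem}\label{thm:two}
For $N=2$, the equality $\Jc=\Js$ holds for both fusion rules and every $\theta$ if and only if the hazard condition holds.
\end{theorem}
\begin{IEEEproof}
Consider the \textsc{and} rule, $(i,j)=(2,1)$. Thresholds $t_1,t_2\in I$ have gain $b(t_1)b(t_2)-e^\theta a(t_1)a(t_2)$. Let $t$ satisfy $a(t)^2=a(t_1)a(t_2)$. If $\varphi$ is concave, then $b(t)^2\ge b(t_1)b(t_2)$, so the common threshold $t$ does at least as well. Thresholds $t_\pm$ are covered by continuity.

Conversely, suppose that $\Jc=\Js$ for every $\theta$, and take $\theta=\Theta_{2,1}(t)$. By Lemma~\ref{lem:common}, $t$ is the best common threshold, so $b(t)^2\ge b(t_1)b(t_2)$. Hence the continuous function $\varphi$ is midpoint concave, and therefore concave. By symmetry, the \textsc{or} rule corresponds to concavity of $\psi$.
\end{IEEEproof}

\section{$N$ Agents}\label{sec:N}

We borrow from~\cite{RG} the division of the problem according to the first vote, together with the observation that later agents keep the threshold $\lambda$ if the first agent uses it. The new step is to show that no other first threshold does better, however the later agents respond to it.

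\begin{theorem}\label{thm:N}
Assume the hazard condition. For every $N$, $L$, and $\theta$,
\[
\Jp=\Js=\Jc=g_{i,j}(\lambda;\theta),\qquad\text{where }\Theta_{i,j}(\lambda)=\theta.
\]
If $U$ and $V$ are strictly increasing on $I$ and $\lambda\in I$, then every optimal public strategy uses $\lambda$ after every history that leaves the decision open.
\end{theorem}
\begin{IEEEproof}
We use induction on $N$. The case $N=1$ is Lemma~\ref{lem:common}.

Let $N\ge2$, and let the first agent use threshold $t\in\R$. Her vote 1 contributes $b(t)$ times the gain of the others in Problem $(i-1,j,\theta-u(t))$. Her vote 0 contributes $\bar b(t)$ times their gain in Problem $(i,j-1,\theta-v(t))$. By induction, these problems are solved by the common thresholds $s_1=s_1(t)$ and $s_0=s_0(t)$ defined by
\begin{equation}\label{eq:resp}
\Theta_{i-1,j}(s_1)=\theta-u(t),\qquad \Theta_{i,j-1}(s_0)=\theta-v(t).
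\end{equation}
If $i=1$, a vote 1 settles the decision; we then drop the first equation and put $s_1=s_0$. If $j=1$, we drop the second and put $s_0=s_1$. In all cases $s_0$ and $s_1$ are continuous and nonincreasing in $t$, and both equal $\lambda$ at $t=\lambda$.

The best gain available with first threshold $t$ is therefore $W(t)=\Phi(t,s_1(t),s_0(t))=\max_{r_1,r_0}\Phi(t,r_1,r_0)$, where
\[
\Phi(t,r_1,r_0)=\int_t^\infty e^xg_{i-1,j}(r_1;\theta-x)\,\mu(dx)+\int_{-\infty}^t e^xg_{i,j-1}(r_0;\theta-x)\,\mu(dx).
\]
For $t<t'$, the difference $W(t)-W(t')$ lies between the two values of $\Phi(t,r_1,r_0)-\Phi(t',r_1,r_0)$ obtained by inserting the maximizers for $t$ and for $t'$. Summing over a fine partition and using continuity gives
\begin{equation}\label{eq:env}
W(t)-W(t')=\int_t^{t'}e^xD(x)\,\mu(dx),\qquad
D(x)=g_{i-1,j}(s_1(x);\theta-x)-g_{i,j-1}(s_0(x);\theta-x).
\end{equation}
We will show that $D(t)\ge0$ for $t>\lambda$ and $D(t)\le0$ for $t<\lambda$.

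Fix $t$ and write
\[
G_1(s)=g_{i-1,j}(s;\theta-t),\qquad G_0(s)=g_{i,j-1}(s;\theta-t),\qquad \Delta(s)=t+(i-1)u(s)+(j-1)v(s)-\theta,
\]
so that $D(t)=G_1(s_1)-G_0(s_0)$. By \eqref{eq:binom},
\begin{equation}\label{eq:cross}
G_1(s)-G_0(s)=\pi(a(s))\,e^{\theta-t}\bigl(e^{\Delta(s)}-1\bigr).
\end{equation}
The equations \eqref{eq:resp}, when present, can be rewritten as
\begin{equation}\label{eq:delta}
\Delta(s_1)=U(t)-U(s_1),\qquad \Delta(s_0)=V(t)-V(s_0).
\end{equation}
Suppose that $i,j\ge2$. Then $U+\Delta=\Theta_{i-1,j}-(\theta-t)$ and $V+\Delta=\Theta_{i,j-1}-(\theta-t)$. By Lemma~\ref{lem:common}, $G_1$ is nondecreasing on the left half-line $\mathcal H_1=\{U+\Delta\le0\}$, and $G_0$ is nonincreasing on the right half-line $\mathcal H_0=\{V+\Delta\ge0\}$. Since $U(t)\le0\le V(t)$, \eqref{eq:delta} shows that $s_1\in\mathcal H_1$ and $s_0\in\mathcal H_0$.

Let $t>\lambda$ and $m=\min\{s_0,s_1\}$. We have $s_0,s_1\le\lambda<t$, so \eqref{eq:delta} and the hazard condition give $\Delta(m)\ge0$. In particular $m\in\mathcal H_0$. With \eqref{eq:cross} for the middle step,
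\[
G_1(s_1)\ge G_1(m)\ge G_0(m)\ge G_0(s_0).
\]
Now let $t<\lambda$ and $m=\max\{s_0,s_1\}$. We have $s_0,s_1\ge\lambda>t$, so $\Delta(m)\le0$ and $m\in\mathcal H_1$. Hence
\[
G_1(s_1)\le G_1(m)\le G_0(m)\le G_0(s_0).
\]
If $i=1$ or $j=1$, then $s_0=s_1=m$. Only the middle inequalities are needed, and they follow from the remaining equation in \eqref{eq:delta}.

Thus $\lambda$ maximizes $W$ on $\R$, and infinite thresholds are covered by continuity. Since $W(\lambda)=g_{i,j}(\lambda;\theta)$, the first assertion follows.

Under the additional assumptions, the middle inequalities are strict for $t\ne\lambda$ near $\lambda$, because then $m\in I$ and $\Delta(m)\ne0$. So $\lambda$ is the only maximizer of $W$. Both first votes have positive probability, and each undecided continuation again has threshold $\lambda$ by \eqref{eq:resp}. Uniqueness follows by induction.
\end{IEEEproof}

The theorem delivers both (A1) and (A2) as conclusions. It also covers agents who see only some of the earlier votes, since their threshold strategies are special public strategies.

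\begin{corollary}\label{cor:examples}
A common threshold with secret ballots is optimal, for all $N$, $L$, priors, and costs, when the signals are a mean shift in Gaussian or logistic noise, or are exponential with two different rates. In the Gaussian case the optimal public strategy is unique at all undecided histories.
\end{corollary}
\begin{IEEEproof}
Let the noise be symmetric with hazard rate $\eta(y)$, so that its reversed hazard rate is $\eta(-y)$. For a shift $d>0$, the two ratios are $\eta(y-d)/\eta(y)$ and $\eta(d-y)/\eta(-y)$. Both increase strictly if $\eta$ is strictly log-concave. For standard Gaussian noise, $1/\eta(y)=\int_0^\infty e^{-yz-z^2/2}\,dz$ is strictly log-convex by H\"older's inequality, and $I=\R$. For logistic noise, $\eta(y)=1/(1+e^{-y})$ is strictly log-concave.

For exponential rates $r_0>r_1$, the hazard ratio is constant. The reversed hazard ratio is proportional to $(z^{r_0/r_1}-1)/(z-1)$ with $z=e^{r_1y}$, which increases by convexity.
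\end{IEEEproof}

\section{Many Agents}\label{sec:many}

When the hazard condition fails, Theorem~\ref{thm:two} shows that unequal thresholds can beat a common one. Secret voters can use unequal thresholds too, so this does not yet show that public votes are useful. For that we turn to large teams.

A \emph{profile} is a list $(t_1,\dots,t_N)$ of thresholds in $[t_-,t_+]$. Agent $k$ is \emph{active} if $t_k\in I$. A profile is \emph{unbeaten} in a problem if voting secretly with it attains $\Jp$. This property does not depend on the order of the list, since the signals are identically distributed. For fixed $(i,j)$ it passes to limits of profiles and of $\theta$, since the gain is continuous and $\Jp$ is Lipschitz in $e^\theta$. We call $t\in I$ \emph{stable} if, for all $i,j\ge1$, the profile $(t,\dots,t)$ is unbeaten in Problem $(i,j,\Theta_{i,j}(t))$.

\begin{lemma}\label{lem:delete}
Let a profile be unbeaten in Problem $(i,j,\theta)$.
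\begin{itemize}
\item[(a)] If $i\ge2$ and $t_k<t_+$, then the profile without agent $k$ is unbeaten in Problem $(i-1,j,\theta-u(t_k))$. If $j\ge2$ and $t_k>t_-$, it is unbeaten in Problem $(i,j-1,\theta-v(t_k))$.
\item[(b)] Suppose that all agents are active. For each $k$, and each division of the other agents into sets $A$ and $B$ of sizes $i-1$ and $j-1$,
\begin{equation}\label{eq:balance}
\theta=t_k+\sum_{l\in A}u(t_l)+\sum_{l\in B}v(t_l).
\end{equation}
If also $i,j\ge2$, then $(U(t_k),V(t_k))$ is the same for all $k$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For (a), let agent $k$ vote first. The vote in question has positive probability, so a better public continuation after it would give a gain above $\Jp$. We refer to the two operations as deleting an agent as a 1 and as a 0.

For (b), delete the agents of $A$ as ones and those of $B$ as zeros. Lemma~\ref{lem:common}, applied to the remaining agent, gives \eqref{eq:balance}. Exchanging $k$ with $l\in A$ in \eqref{eq:balance} gives $U(t_k)=U(t_l)$, and exchanging $k$ with $l\in B$ gives $V(t_k)=V(t_l)$. When $i,j\ge2$, any $l\ne k$ can be placed in either set.
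\end{IEEEproof}

\begin{lemma}\label{lem:stable}
The following hold in every signal model.
\begin{itemize}
\item[(a)] If $t$ is stable, then $\varphi$ lies on or below its tangent at $\log a(t)$, and $\psi$ lies on or below its tangent at $\log\bar b(t)$.
\item[(b)] Distinct stable thresholds have distinct pairs $(U,V)$.
\item[(c)] Let $t\in I$ and let $n$ be large. The profile consisting of $n$ copies of $t$ and one $t_+$ is not unbeaten in Problem $(n,2,\Theta_{n,1}(t))$. The profile consisting of $n$ copies of $t$ and one $t_-$ is not unbeaten in Problem $(2,n,\Theta_{1,n}(t))$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Let $x=\log a(t)$ and $x'<0$. Under the $n$-out-of-$n$ rule, give one agent $\log a=x'$ and each of the others $\log a=x+(x-x')/(n-1)$, which is negative for large $n$. The false-alarm probability is the same as with the common threshold $t$, so stability gives
\[
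\varphi(x')+(n-1)\,\varphi\Bigl(x+\frac{x-x'}{n-1}\Bigr)\le n\varphi(x).
\]
Letting $n\to\infty$ yields $\varphi(x')\le\varphi(x)+\varphi'(x)(x'-x)$. The claim for $\psi$ follows by symmetry.

(b) Suppose that stable thresholds $t_1<t_2$ share the values $p=e^U$ and $r=e^{-V}$, both in $(0,1)$. Solving $b=e^ta/p$ and $\bar b=re^t\bar a$ gives, at $t=t_1$ and $t=t_2$,
\[
b=\frac{1-re^t}{1-pr},\qquad \bar a=\frac{1-pe^{-t}}{1-pr}.
\]
In particular, both thresholds lie in $(\log p,-\log r)$. By (a) and \eqref{eq:slopes}, the two tangents to $\varphi$ are parallel supporting lines, so they coincide. The same is true for $\psi$. Hence each of
\[
\log b-p\log a=(1-p)\log b+pu,\qquad \log\bar a-r\log\bar b=(1-r)\log\bar a-rv
\]
takes equal values at $t_1$ and $t_2$. So does each of $(1-p)\log(1-re^t)+pt$ and $(1-r)\log(1-pe^{-t})-rt$. Their derivatives
\[
\alpha(t)=1-\frac{1-p}{1-re^t},\qquad \beta(t)=\frac{1-r}{1-pe^{-t}}-1
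\]
therefore integrate to zero over $[t_1,t_2]$. Expanding in geometric series shows that on $(\log p,-\log r)$, $\alpha$ is strictly concave and $\beta$ is strictly convex. At the midpoint $m$ of $[t_1,t_2]$, Jensen's inequality gives $\alpha(m)>0>\beta(m)$. This is impossible, because $\alpha$ and $\beta$ are both decreasing and both vanish at $\log(p/r)$.

(c) By symmetry it suffices to treat the first profile. Evaluate $a,b,U$ at $t$. Since $e^\theta a^n=e^Ub^n$, this profile has gain $b^n(1-e^U)$. Let all $n+1$ agents instead use the threshold $s$ with $a(s)=a\,(1-c/n)$, where $c>0$ is fixed. Then $b(s)=b\,(1-ce^U/n+o(1/n))$. As $F_{n,2}(p)=p^n(1+n(1-p))$, the new gain is
\[
nb^n\bigl(\bar b\,e^{-ce^U}-e^U\bar a\,e^{-c}+o(1)\bigr).
\]
Because $e^U<1$, we can choose $c$ so that the expression in parentheses has a positive limit. The new gain is then the larger one for large $n$.
\end{IEEEproof}

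For $t\in I$, let $\tau(t)$ solve $\tau u(t)+(1-\tau)v(t)=0$. Positivity of relative entropy gives $au+\bar av<0<bu+\bar bv$, so $a(t)<\tau(t)<b(t)$.

\begin{theorem}\label{thm:converse}
Suppose that $t_0\in I$ is not stable. Fix any $\theta$ and any quotas $L_N$ with $L_N/N\to\tau(t_0)$. Then $\Jp>\Js$ under the $L_N$-out-of-$N$ rule for all sufficiently large $N$.
\end{theorem}
\begin{IEEEproof}
Suppose instead that there is an unbeaten profile for infinitely many $N$. All limits below are taken along these $N$. We will deduce that $t_0$ is stable.

\emph{Step 1: Many agents are active.} Since $a(t_0)<\tau(t_0)<b(t_0)$, the common threshold $t_0$ makes both error probabilities exponentially small in $N$. As $\theta$ is fixed, the unbeaten profiles do so too. Let $\rho=\sqrt{ab}+\sqrt{\bar a\bar b}$. Summing over vote vectors $z$ and applying the Cauchy--Schwarz inequality on each decision region gives
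\[
\prod_k\rho(t_k)=\sum_z\sqrt{\P_0(z)\P_1(z)}\le\sqrt{\P_0\{\Hhat=1\}}+\sqrt{\P_1\{\Hhat=0\}}.
\]
Thus $\sum_k-\log\rho(t_k)$ grows at least linearly in $N$. The function $-\log\rho$ is bounded and continuous on $[t_-,t_+]$ and vanishes at both ends. Hence a fixed positive fraction of the thresholds lie in a fixed compact set $K\subset I$.

Let $i'$ be $i$ minus the number of agents who always vote 1, and let $j'$ be $j$ minus the number who always vote 0. Under either state, the numbers of ones and of zeros cast by active agents tend to infinity in probability. Both error probabilities tend to zero, so $i',j'\to\infty$.

\emph{Step 2: The active thresholds concentrate at a stable point.} By Lemma~\ref{lem:delete}(a), the active agents form an unbeaten profile in Problem $(i',j',\theta)$. By Lemma~\ref{lem:delete}(b), they share one pair $(U_N,V_N)$. Their thresholds therefore lie in
\[
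K'=\{t\in I:U(t)\in U(K),\ V(t)\in V(K)\},
\]
which is a compact subset of $I$ by \eqref{eq:UV}. Pass to a subsequence along which their empirical distribution converges weakly to a measure $\nu$ on $K'$.

Let $t$ be in the support of $\nu$, and fix $i_0,j_0\ge1$. The $i_0+j_0-1$ active thresholds nearest to $t$ converge to $t$. Keep these agents. Of the other active agents, delete $i'-i_0$ as ones and $j'-j_0$ as zeros. What remains is unbeaten in some Problem $(i_0,j_0,\theta_N)$, and \eqref{eq:balance} shows that $\theta_N\to\Theta_{i_0,j_0}(t)$. Taking limits, we find that $t$ is stable. Also $(U(t),V(t))=\lim(U_N,V_N)$. By Lemma~\ref{lem:stable}(b), the support of $\nu$ is a single point $t$.

\emph{Step 3: Eventually all agents are active.} Suppose that infinitely many of the profiles contain an agent who always votes 0. Fix a large $n$ and carry out the deletions of Step~2 with $(i_0,j_0)=(n,1)$, but keep this one inactive agent as well. Since $v(t_+)=0$, the result is unbeaten in Problem $(n,2,\theta_N)$ with the same $\theta_N\to\Theta_{n,1}(t)$. Its limit contradicts Lemma~\ref{lem:stable}(c). Agents who always vote 1 are excluded by symmetry.

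\emph{Step 4: The point is $t_0$.} Now \eqref{eq:balance} applies to the whole profile. Divide it by $N$. The averages of $|u(t_k)-u(t)|$ and of $|v(t_k)-v(t)|$ tend to zero, so
\[
\tau(t_0)\,u(t)+(1-\tau(t_0))\,v(t)=0.
\]
The left side is strictly increasing in $t$ and vanishes at $t_0$. Hence $t_0=t$ is stable, a contradiction.
\end{IEEEproof}

We can now state the full characterization.

\begin{corollary}\label{cor:iff}
For any signal model and any $\theta_0\in\R$, the following are equivalent.
\begin{itemize}
\item[(i)] The hazard condition holds.
\item[(ii)] $\Js=\Jc$ for $N=2$, both fusion rules, and all $\theta$.
\item[(iii)] $\Jp=\Js=\Jc$ for all $N$, $L$, and $\theta$.
\item[(iv)] For infinitely many $N$, we have $\Jp=\Js$ at $\theta_0$ for every $L$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Theorems~\ref{thm:two} and~\ref{thm:N} show that (i) is equivalent to (ii) and implies (iii). Clearly (iii) implies (iv). Under (iv), Theorem~\ref{thm:converse} shows that every $t\in I$ is stable. By Lemma~\ref{lem:stable}(a), $\varphi$ and $\psi$ lie below all their tangents, so they are concave.
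\end{IEEEproof}

Simple models violate the condition. If $f_0(y)=1$ and $f_1(y)=(1+3y^2)/2$ on $(0,1)$, the hazard ratio is $(1+3y^2)/(2+y+y^2)$, which decreases near $0$.

Public votes can already help three agents under majority rule with $\theta=0$. Begin with a signal that takes the values $1,2,3$ with probabilities $(\frac34,\frac14,0)$ under $\P_0$ and $(\frac18,\frac38,\frac12)$ under $\P_1$. The nonconstant thresholds are $\mathsf A$, which votes 1 when $Y\ge2$, and $\mathsf B$, which votes 1 when $Y=3$. Write $\mathsf0$ and $\mathsf1$ for constant votes. The sum of the two error probabilities, in units of $1/256$, is 256 if the decision is constant, and for the other secret profiles it is as follows:
\[
\begin{array}{cccccccccccc}
\mathsf{AAA}&\mathsf{AAB}&\mathsf{ABB}&\mathsf{BBB}&\mathsf{AA1}&\mathsf{AB1}&\mathsf{BB1}&\mathsf{AA0}&\mathsf{AB0}&\mathsf{BB0}&\mathsf{A01}&\mathsf{B01}\\ \hline
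51&48&80&128&116&80&64&76&144&192&96&128
\end{array}
\]
In public, let the first agent use $\mathsf B$. The others copy a vote of 1 and use $\mathsf A$ after a vote of 0. The sum is then $\frac1{16}+\frac12\cdot\frac{15}{64}=\frac{46}{256}$, which beats every secret profile. To obtain a signal model in our sense, spread each value $k$ uniformly over $(k-1,k)$. Then approximate the two step densities in $L^1$ by positive continuous densities, with $f_0$ strictly decreasing and $f_1$ strictly increasing. The error probabilities of all strategies change by a uniformly small amount, so the gap survives.

For large teams the gap can be exponential. The reason is that the last few voters can correct a tally that gives equal weight to unequally informative votes.

\begin{theorem}\label{thm:exp}
There are a signal model and a constant $c>0$ such that, under majority rule with $\theta=0$, the optimal public risk is at most $e^{-cN}$ times the optimal secret risk for all large odd $N$.
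\end{theorem}
\begin{IEEEproof}
Let $Q_0$ be the concave polygonal function through $(0,0)$, $(\frac14,2)$, $(\frac34,3)$, and $(1,0)$. Let $Q$ be a Bernstein polynomial of $Q_0$ of degree high enough that $q=Q(\frac14)^2+Q(\frac34)^2>\frac{25}2$. Then $Q$ is strictly concave, $0\le Q\le Q_0$, and $Q(0)=Q(1)=0$. For small $\varepsilon>0$, take $f_0(y)=1$ and $f_1(y)=1+\varepsilon Q'(1-y)$ on $(0,1)$. This is a signal model with $b=a+\varepsilon Q(a)$.

\emph{Secret ballots.} Every pair $(a,b)$ is a convex combination of the four pairs $(x,x+\varepsilon Q_0(x))$ with $x=0,\frac14,\frac34,1$. The risk is affine in each agent's pair, so it is at least that of some team that uses only these four. Take a subsequence that realizes the upper limit of $-N^{-1}\log(\text{risk})$ for those teams and along which the four proportions converge to $w_0,\dots,w_3$. Put $w=w_1+w_2$ and $S=2w_1+3w_2$. The limiting fraction of ones is $m=w_1/4+3w_2/4+w_3$ under $\P_0$ and $m+\varepsilon S$ under $\P_1$.

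The exponent is zero unless $w>0$ and $m\le\frac12\le m+\varepsilon S$. In that case one of the two means is within $\varepsilon S/2$ of $\frac12$. Under the corresponding state, the team errs if the vote frequencies of both nonconstant groups move the wrong way by slightly more than $\varepsilon S/(2w)\le3\varepsilon/2$. Each such vote has variance $\frac3{16}+O(\varepsilon)$. By the large-deviation lower bound for binomial variables, the exponent is at most
\[
w\,\frac{(\varepsilon S/2w)^2}{2\cdot3/16}+O(\varepsilon^3)=\frac{2S^2}{3w}\,\varepsilon^2+O(\varepsilon^3),
\]
uniformly in the proportions. We have $w_1+w_2\le1$, and $m\le\frac12$ gives $w_1+3w_2\le2$. At the vertices $(0,0)$, $(1,0)$, $(0,\frac23)$, $(\frac12,\frac12)$ of this region, the convex function $S^2/w$ equals $0$, $4$, $6$, $\frac{25}4$. The secret exponent is therefore at most $\frac{25}6\varepsilon^2+O(\varepsilon^3)$.

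\emph{Public ballots.} Let $n=\lfloor(1-9\varepsilon)N/2\rfloor$. The first $n$ agents use $a=\frac14$ and the next $n$ use $a=\frac34$. The remaining $M\ge9\varepsilon N$ agents all vote for the state under which the first $2n$ votes are more likely. Their choice prevails unless the number of ones among those votes differs from $n$ by at least $M/2$. Under either state, the mean of that number is within $5\varepsilon N/2$ of $n$. By Hoeffding's inequality, the exception has probability at most $2e^{-8\varepsilon^2N}$.

Their choice is wrong with probability at most the product of the $2n$ coefficients $\rho$. Here $-\log\rho=\frac23\varepsilon^2Q(a)^2+O(\varepsilon^3)$, so the product has exponent $\frac q3\varepsilon^2+O(\varepsilon^3)$. Both $8$ and $q/3$ exceed $25/6$, and any sufficiently small $\varepsilon$ proves the claim.
\end{IEEEproof}

\section{Contrarian Agents}\label{sec:contra}

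Now let each public voter use an arbitrary rule after each history, and let $\Ju$ be the supremum of the gain. Call a rule \emph{contrarian} if it votes 1 more often under $\P_0$ than under $\P_1$. For any other rule, the Neyman--Pearson lemma places its pair of probabilities of voting 1 in the convex hull of the pairs $(a(t),b(t))$. The gain is affine in the pair used at any one history, so strategies without contrarian rules cannot exceed $\Jp$. Corollary~\ref{cor:iff} therefore holds for all such strategies. A contrarian vote, however, can pass information to later agents while moving the tally the other way.

\begin{theorem}\label{thm:contra}
The following hold for arbitrary public rules.
\begin{itemize}
\item[(a)] If $\E_0e^{qX}<\infty$ for all $q>0$, as for Gaussian signals, then for all $N$ and $L$ with $2\le L\le N-1$ there is a $\theta$ at which $\Ju>\Jp$.
\item[(b)] For every signal model and every $\theta_0$, there are $N$ and $L$ for which $\Ju>\Js$ at $\theta_0$.
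\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $2\le L\le N-1$, fix $t\in I$, and call a signal high if $X>t$. Until a low signal is revealed, the first $L-2$ agents vote 1 exactly on high signals, the next $N-L$ vote 0 exactly on high signals, and the last two vote 1 exactly on high signals. Once a low signal is revealed, all later agents vote 0. There are $L$ ones if all signals are high, and fewer otherwise. This strategy has false-alarm probability $a(t)^N$ and detection probability $b(t)^N$.

For $0<\gamma<1$, let $C_\gamma=\sup_{t\in I}b(t)/a(t)^\gamma$, and suppose that it is finite. For any public threshold strategy, divide the event $\Hhat=1$ into the $\binom NL$ histories that end at the $L$th one. The $\P_1$-probability of each is a product of $L$ factors $b\le C_\gamma a^\gamma$ and some factors $\bar b\le\bar a\le\bar a^\gamma$. By H\"older's inequality,
\[
\P_1\{\Hhat=1\}\le\kappa\,\P_0\{\Hhat=1\}^\gamma,\qquad \kappa=\binom NL^{1-\gamma}C_\gamma^L.
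\]
Suppose also that
\begin{equation}\label{eq:crit}
C_\gamma^{N-L}>\binom NL^{1-\gamma}.
\end{equation}
Then for some $t$, the point $(a(t)^N,b(t)^N)$ lies strictly above the concave curve $x\mapsto\kappa x^\gamma$. Taking $e^\theta$ to be the slope of this curve at $a(t)^N$ gives $\Ju>\Jp$.

(a) H\"older's inequality gives $C_\gamma\le(\E_0e^{X/(1-\gamma)})^{1-\gamma}<\infty$. Also $C_\gamma\ge b(0)/a(0)^\gamma$, which tends to $b(0)/a(0)>1$ as $\gamma\to1$. Hence \eqref{eq:crit} holds for $\gamma$ near 1.

(b) Suppose that $\Ju=\Js$ at $\theta_0$ for all $N$ and $L$. By Corollary~\ref{cor:iff}, the hazard condition holds and $\Ju=\Jc$ at $\theta_0$. We first extend this equality to every $\theta$.

Fix $t_0\in I$, put $\tau=\tau(t_0)$, and let $L_N/N\to\tau$. The functions $\Theta_{L_N,N-L_N+1}/N$ converge pointwise to $\tau u+(1-\tau)v$, which changes sign strictly at $t_0$. So the optimal common thresholds $\lambda_N$ tend to $t_0$. The deletion argument of Lemma~\ref{lem:delete}(a) and the passage to limits apply equally to $\Ju$. They show, for each fixed $(i,j)$, that the common threshold $t_0$ attains $\Ju$ at $\Theta_{i,j}(t_0)$. Thus $\Ju=\Jc$ for $\theta\in\Theta_{i,j}(I)$. If $t_+$ is finite, continuity gives $\Ju=\Jc=0$ at $\Theta_{i,j}(t_+)$. Both remain zero for larger $\theta$, since they are nonnegative and nonincreasing in $\theta$. A finite $t_-$ is handled by symmetry. Hence $\Ju=\Jc$ in every problem.

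By \eqref{eq:UV}, $U$ and $V$ cannot both be constant: $I$ would then be bounded, and the negative constant $U$ would tend to zero at $t_+$. By symmetry, assume that $U$ is not constant. Choose $t$ with $U(t)>\inf_IU$, and set $\gamma=e^{U(t)}$. Concavity of $\varphi$ gives $C_\gamma=b(t)/a(t)^\gamma<\infty$. Moreover,
\[
\log C_\gamma=\int_{\log a(t)}^0\bigl(\gamma-\varphi'(x)\bigr)\,dx>0.
\]
So \eqref{eq:crit} holds for $L=2$ and large $N$. This gives $\Ju>\Jp$ in some problem, a contradiction.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

The cancellation found by Rhim and Goyal gives the team optimum, for all team sizes and quotas, exactly when the two hazard ratios are nondecreasing. This can be checked on a team of two, and it holds for the Gaussian and exponential signals on which their hypotheses were tested. For every signal model that violates it, a roll call is strictly better under some quota. The case for secret ballots also depends on a vote never being evidence against the side for which it is cast.

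Three questions remain open here. Our characterization assumes a continuous, strictly increasing likelihood ratio, so it does not classify discrete signals. Theorem~\ref{thm:exp} separates the public and secret error exponents without computing them in general. Theorem~\ref{thm:contra} does not decide whether contrarian votes can help when the quota is chosen optimally for the prior.

\end{document}
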